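# The cost of pricing from sales data in retail with diffusion process demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer with a fixed stock observes its sales, but not the parameters of its demand curve. In this article we determine the order of the profit that this costs when $d$ parameters follow a diffusion and the price is revised at $N$ equally spaced times. We assume that demand is smooth, regular, linear in the parameters and identifiable from nearby prices, and that it vanishes at a fixed price. The parameters move without drift in a compact convex set, with a volatility that is non-degenerate inside the set and zero on its boundary.

If it is uncertain whether the stock constraint will bind, the best policy loses order $N^{-d/(2d-1)}$ against the full-information optimum. With ample stock, the order is $N^{-2/3}$ for every $d\ge2$. We prove matching upper and lower bounds for each individual model in the class. The lower bound rests on a dichotomy: either the deterministic pricing heuristic is exactly optimal, or the optimal price responds to the $(d-1)$th derivative of the demand curve.

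## 1 Introduction

Consider a retailer who must sell a large stock of one product by a given date, while the demand curve moves at random. The retailer can change the price and count the stock at regular reviews. Each count gives one number, the average demand at one price, and everything else about the current curve must be inferred. We ask how close such a retailer can come to the profit of one who sees the whole curve at all times.

The question comes from Riseth (2017), who treats stock as a continuum and lets the demand parameters follow a diffusion. For one multiplicative parameter, that article computes the optimal policy from a Hamilton–Jacobi–Bellman (HJB) equation and implements it with an estimate based on the latest sales. It finds numerically that a deterministic heuristic does almost as well. The two prices differ mainly near a kink, which separates the states where the heuristic sells out from those where it does not. The article also proposes an HJB equation for several diffusing parameters, without analysing how much of its value can be reached from sales data. We show that the kink has a large effect on the rate at which this value can be approached.

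Random market size has also been studied by Xu & Hopp (2006), and by Chen & Farias (2013), who prove constant-factor guarantees for policies that repeatedly re-estimate and re-optimize. In both articles only the scale of demand moves. For learning a changing demand model, see den Boer (2015), Keskin & Zeevi (2017), Javanmard (2017) and Jiang & Zhao (2026). The last of these obtains a worst-case regret over $T$ periods of order $\sqrt{dT}+(dV)^{1/3}T^{2/3}$, up to logarithms, for variation budget $V$. These models have noisy sales and no stock constraint, so their bounds neither imply nor follow from ours. Slivkins & Upfal (2008) study the related problem of choosing among finitely many actions with Brownian rewards.

Without a stock constraint, a monopolist needs only local knowledge of demand, a point discussed by Koenker (2019). The level and slope at a price show whether that price is optimal. We prove that finite stock destroys this locality in our class of models, unless the deterministic heuristic is exactly optimal. The number of parameters then enters the exponent of the loss, which runs through $N^{-1},N^{-2/3},N^{-3/5},N^{-4/7},\dots$ for $d=1,2,3,4,\dots$.

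Exponents that depend on the number of parameters also occur in Jia, Li & Ravi (2023), where demand is static and the cause is a ban on price increases. Our upper bound shares their use of interpolation at closely spaced prices. Deliberate price variation is an older idea; see, for example, Lobo & Boyd (2003). To our knowledge, the dichotomy and the resulting classification are new.

Section 2 sets out the model, and Section 3 states the decision problem and the main result. Section 4 treats full information and proves the dichotomy. Section 5 proves the lower bound and gives a policy that attains it. Section 6 covers the cases where the heuristic is optimal, and Section 7 concludes. The appendix contains a Gaussian approximation used in the lower bound.

## 2 Modelling a moving demand curve

We use dimensionless units in which the initial stock and the horizon equal one. Prices lie in $A=[0,\bar a]$, and each unsold unit costs $C\ge0$. Let $\Theta\subset\mathbb R^d$ be compact and convex, with non-empty interior. Demand per unit time is
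$$q(a;\theta)=q_0(a)\,\theta\cdot\phi(a),$$
where $q_0:A\to\mathbb R$ and $\phi:A\to\mathbb R^d$ are smooth. Thus the random multiplier of demand may depend on the price. Under a pricing policy $\alpha$,
$$\mathrm d\theta(t)=\sigma(\theta(t))\,\mathrm dW(t),\qquad \mathrm dS^\alpha(t)=-q(\alpha(t);\theta(t))\,\mathrm dt,\quad\text{stopped at zero}.$$
Here $W$ is a $d$-dimensional Brownian motion with filtration $(\mathcal F_t)$, and $\theta(0)$ is a known interior point of $\Theta$. We write $\mathbb E_t$ for expectation given $\mathcal F_t$.

The following assumptions hold throughout.

- **(A1) Regular demand.** We have $q_0(\bar a)=0$, and $q_a<0$ on $A\times\Theta$. The marginal profit $\Lambda(a;\theta)=a+C+q/q_a$ satisfies $\Lambda_a>0$ and $\Lambda(0;\theta)<0$.
- **(A2) Identifiability.** For each $a\in A$, the vectors $\phi(a),\phi'(a),\dots,\phi^{(d-1)}(a)$ are linearly independent.
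- **(A3) Bounded diffusion.** The matrix function $\sigma$ is smooth and compactly supported on $\mathbb R^d$. It is invertible in the interior of $\Theta$ and zero on the boundary.

The last condition is forced when $\Theta$ is strictly convex, since a martingale in $\Theta$ that starts at an extreme point is constant. Smooth, compactly supported coefficients generate a stochastic flow of homeomorphisms (Kunita 1990). This flow fixes the boundary points, so $\theta(t)$ stays in the interior.

The letters $c,K$ denote positive constants that may change from line to line. They depend on the model, but not on $N$ or the policy. We write $f\asymp g$ when $cg\le f\le Kg$.

Put $\bar\lambda=\bar a+C$. For $\lambda\in[0,\bar\lambda]$, let $p(\lambda,\theta)$ be the price at which $\Lambda=\lambda$, and define
$$x(\lambda,\theta)=q(p(\lambda,\theta);\theta),\qquad H(\lambda,\theta)=\max_{a\in A}\,(a+C-\lambda)q(a;\theta).$$
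The expression being maximized has derivative $q_a\,(\Lambda-\lambda)$. Hence $p$ is its maximizer, the functions $p,x,H$ are smooth, $H_\lambda=-x$, and
$$-x_\lambda\asymp1,\qquad x\asymp\bar\lambda-\lambda\asymp\bar a-p,\qquad H-(a+C-\lambda)q(a;\theta)\asymp(a-p)^2.\tag{1}$$

A retailer who ignores the stock constraint sells at the rate $\beta(\theta)=x(0,\theta)>0$. Let $\beta_-$ and $\beta_+$ be its minimum and maximum on $\Theta$. Since $\beta$ is homogeneous of degree one,
$$\beta_-<\beta(\theta(0))<\beta_+.\tag{2}$$

**Example 2.1.** Take $q_0(a)=3/2-a$ and $C=1/2$, as in the numerical examples of Riseth (2017). Let $\phi(a)=(1,a,\dots,a^{d-1})$, and let $\Theta$ be a small ball about $\theta(0)=(1,0,\dots,0)$. Then (A1) and (A2) hold, and $\beta(\theta(0))=1$, so the system starts at the kink. For $d=1$ we may take $\theta$ to be a geometric Brownian motion whose volatility is cut off smoothly near the ends of an arbitrarily large compact interval in $(0,\infty)$.

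## 3 Formulation of the review problem

Let $\tilde\alpha$ equal $\alpha$ while stock remains, and $\bar a$ afterwards. Revenue minus the cost of unsold stock is
$$P(\alpha)=\int_0^1(\tilde\alpha(t)+C)\,q(\tilde\alpha(t);\theta(t))\,\mathrm dt-C.$$
We call a policy *optimal* if it maximizes $\mathbb E[P(\alpha)]$ over all progressively measurable $A$-valued processes. Section 4 constructs an optimal policy $\alpha^B$.

The deterministic pricing function $a^D$ is defined by
$$q(a^D(t,s,\theta);\theta)=\min\{\beta(\theta),\,s/(1-t)\}.$$
The heuristic $\alpha^D$ applies this function to the current state. Its stock equation is locally Lipschitz for $t<1$, and so has a unique solution. Both $\alpha^B$ and $\alpha^D$ use the true parameters.

**Definition 3.1 (Review problem).** Let $\Delta=1/N$. An *$N$-review policy* posts a constant price on each interval $[k\Delta,(k+1)\Delta)$, chosen as a measurable function of $S^\alpha(0),S^\alpha(\Delta),\dots,S^\alpha(k\Delta)$. The cost of pricing from sales is
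$$L_N=\mathbb E[P(\alpha^B)]-\sup_\alpha\mathbb E[P(\alpha)],$$
where the supremum is over $N$-review policies.

The policy may use full knowledge of the model and unlimited computation. Randomization cannot raise the supremum, so we omit it.

**Result 1.** *Assume (A1)–(A3). Exactly one of the following cases applies, and the stated bounds hold for all large $N$.*

- *(a) The heuristic $\alpha^D$ is not optimal. Then $L_N\asymp N^{-d/(2d-1)}$. This case applies whenever $\beta_-<1<\beta_+$.*
- *(b) Stock is ample, that is, $\beta_+\le1$. Then $\alpha^D$ is optimal. We have $L_N\asymp N^{-2/3}$ for $d\ge2$, and $L_N=0$ for $d=1$.*
- *(c) Stock is always scarce, that is, $\beta_-\ge1$, and $\alpha^D$ is optimal. Then $L_N\asymp N^{-1}$.*

By (2), every system that starts at the kink is in case (a). This includes Example 2.1.

The exponents can be understood as follows. Suppose the price depends on the $m$th derivative of demand, and the retailer probes with price steps of size $\varepsilon$ once every $w$ units of time. Demand moves by about $\sqrt\Delta$ between consecutive probes, so the estimate has squared error $\Delta/\varepsilon^{2m}$. Its ageing costs $w$, and the probes cost $\Delta\varepsilon^2/w$. The three terms balance at $w=\Delta^{(m+1)/(2m+1)}$. We must prove that no other policy does better, and that $m=d-1$ in case (a).

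## 4 Solution with full information

### 4.1 The shadow price of stock

We work with a martingale multiplier for the stock constraint, which avoids regularity questions for the HJB equation. The method is standard convex duality (Bismut 1973), and (3) below is a monotonicity estimate of the kind used by Hu & Peng (1995). See Xu & Hopp (2009) for martingale arguments in pricing.

**Definition 4.1.** Fix $t<1$ and an $\mathcal F_t$-measurable starting state $(s,\theta(t))\in[0,1]\times\Theta$. A *shadow price* is a martingale $\lambda$ on $[t,1]$, with values in $[0,\bar\lambda]$, such that $S(u)=s-\int_t^ux(\lambda,\theta)\,\mathrm dv$ satisfies $S(1)\ge0$ and $\lambda(1)S(1)=0$.

**Result 2.** *The following statements hold, with constants independent of the starting time and state.*

*(i) A unique shadow price exists. Shadow prices from two starting states satisfy*
$$\mathbb E_t\Big[\int_t^1(\lambda-\lambda')^2\mathrm du+\lambda(1)S'(1)+\lambda'(1)S(1)\Big]\le K\Big(\frac{(s-s')^2}{1-t}+(1-t)|\theta(t)-\theta'(t)|^2\Big).\tag{3}$$

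*(ii) The policy $p(\lambda,\theta)$ is optimal. The expected loss of any policy $\alpha$ from the same state is, up to constant factors,*
$$\mathbb E_t\Big[\int_t^1(\tilde\alpha-p(\lambda,\theta))^2\mathrm du+\lambda(1)S^\alpha(1)\Big].\tag{4}$$

*(iii) We have $p(\lambda(u),\theta(u))=a^B(u,S(u),\theta(u))$ for a continuous function $a^B$ on $[0,1)\times[0,1]\times\Theta$. This function is $K$-Lipschitz in $\theta$, equals $a^D$ for $\theta\in\partial\Theta$, and is below $\bar a$ for $s>0$. Moreover,*
$$\bar a-a^B(t,s,\theta)\le Ks/(1-t).\tag{5}$$

*(iv) The price $p(\lambda,\theta)$ is an Itô process whose drift and diffusion coefficients are bounded by $K$.*

*Proof.* (i) Minimize
$$\mathbb E\Big[sY+\int_t^1H(\mathbb E_uY,\theta(u))\,\mathrm du\Big]$$
over $\mathcal F_1$-measurable $Y\in[0,\bar\lambda]$. This is a continuous convex functional on a closed, bounded, convex subset of $L^2$, so it has a minimizer $Y$. Set $\lambda(u)=\mathbb E_uY$. The derivative towards any feasible $Y'$ is $\mathbb E[(Y'-Y)S(1)]\ge0$. Hence $Y=0$ where $S(1)>0$, and $Y=\bar\lambda$ where $S(1)<0$.

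Let $T$ be the first zero of $S$, or $1$ if there is none. Then $(\bar\lambda-Y)\int_T^1x\,\mathrm du=0$. Taking expectations gives $\mathbb E\int_T^1(\bar\lambda-\lambda)x\,\mathrm du=0$. By (1), $x=0$ after $T$, so $S(1)\ge0$. This proves existence.

For two shadow prices, write $x'=x(\lambda',\theta')$. Computing $\mathbb E_t[(\lambda(1)-\lambda'(1))(S(1)-S'(1))]$ in two ways gives
$$\mathbb E_t\Big[\lambda(1)S'(1)+\lambda'(1)S(1)-\int_t^1(\lambda-\lambda')(x-x')\,\mathrm du\Big]=-(\lambda(t)-\lambda'(t))(s-s').$$
By (1), $-(\lambda-\lambda')(x-x')\ge c(\lambda-\lambda')^2-K|\theta-\theta'|^2$. Since $\sigma$ is Lipschitz, $\mathbb E_t|\theta(u)-\theta'(u)|^2\le K|\theta(t)-\theta'(t)|^2$. Jensen's inequality gives
$$(1-t)(\lambda(t)-\lambda'(t))^2\le\mathbb E_t\int_t^1(\lambda-\lambda')^2\mathrm du.$$
Young's inequality now yields (3), and hence uniqueness. It also follows that
$$|\lambda(t)-\lambda'(t)|\le K\Big(\frac{|s-s'|}{1-t}+|\theta(t)-\theta'(t)|\Big).\tag{6}$$

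(ii) The martingale property gives, for any policy,
$$\mathbb E_t\int_t^1(\tilde\alpha+C)q\,\mathrm du=\mathbb E_t\Big[\int_t^1(\tilde\alpha+C-\lambda)q\,\mathrm du-\lambda(1)S^\alpha(1)\Big]+\lambda(t)s.$$
Subtract this from the same identity for $p(\lambda,\theta)$, and use (1).

(iii) For a deterministic starting state, the construction in (i) can be carried out in the filtration of $W(\cdot)-W(t)$. Thus $\lambda(t)$ is a number $\ell(t,s,\theta)$, which is Lipschitz in $(s,\theta)$ by (6). For a general shadow price, apply (6) at time $u$ against a countable dense set of deterministic states. This gives $\lambda(u)=\ell(u,S(u),\theta(u))$. The martingale property and (6) then give
$$|\ell(t+h,s,\theta)-\ell(t,s,\theta)|\le K\big(\sqrt h+h/(1-t-h)\big).$$
So $a^B=p(\ell,\theta)$ is continuous, and Lipschitz in $\theta$.

On $\partial\Theta$ the parameters are frozen, and the constant $\Lambda(a^D;\theta)$ is a shadow price. If $\ell=\bar\lambda$, then $\lambda\equiv\bar\lambda$ and nothing is sold, which forces $s=0$. Finally, (5) follows from (1) and
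$$s\ge\mathbb E_t\int_t^1x\,\mathrm du\ge c(1-t)(\bar\lambda-\ell).$$

(iv) The conditional mean minimizes mean square error, so by (6),
$$\mathbb E_u(\lambda(u+h)-\lambda(u))^2\le\mathbb E_u\big(\lambda(u+h)-\ell(u+h,S(u),\theta(u))\big)^2\le K\Big(h+\frac{h^2}{(1-u-h)^2}\Big).$$
Write $\mathrm d\lambda=Z\cdot\mathrm dW$. Summing over fine partitions gives $\mathbb E_u\int_u^{u'}|Z|^2\le K(u'-u)$ for all $u<u'<1$. Hence $|Z|^2\le K$ almost everywhere. Itô's formula for $p(\lambda,\theta)$ completes the proof. ∎

Let $\alpha^B$ and $S^B$ be the optimal price and stock from the initial state. By (1) and (5), the optimal sales rate is at most $KS^B(t)/(1-t)$. Therefore
$$S^B(t)\ge(1-t)^K.\tag{7}$$

### 4.2 What the optimal price depends on

By (A2), there are smooth functions $\psi_0,\dots,\psi_{d-1}:A\to\mathbb R^d$ such that $\psi_m(a)\cdot\phi^{(j)}(a)=\mathbf 1_{\{j=m\}}$ for $0\le j<d$. Taylor's theorem gives
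$$|\psi_m(a)\cdot\phi(b)|\le K|b-a|^m.\tag{8}$$
Moving $\theta$ along $\psi_m(a)$ changes the $m$th derivative of demand at a price $a<\bar a$, and no lower derivative. Write $\mathrm d\alpha^B=\mu\,\mathrm dt+\gamma\cdot\mathrm dW$, and define the sensitivity of the optimal price to such a move by
$$\kappa_m(t)=\gamma(t)\cdot\sigma(\theta(t))^{-1}\psi_m(\alpha^B(t)).$$
We write $\kappa_m\equiv0$ if this vanishes $\mathrm dt\times\mathbb P$-almost everywhere.

**Result 3.** *(i) If $\kappa_{d-1}\equiv0$, then $\alpha^D$ is optimal. (ii) If $\beta_-<1<\beta_+$, then $\alpha^D$ is not optimal.*

*Proof.* (i) Fix $t<1$, and put $a=\alpha^B(t)$, $s=S^B(t)$ and $\psi=\psi_{d-1}$. We first show that, almost surely,
$$a^B(t,s,\theta(t)+r\psi(a))=a\quad\text{whenever }\theta(t)+r\psi(a)\in\Theta.\tag{9}$$

Let $\Theta_\delta$ be the set of points of $\Theta$ at distance at least $\delta$ from its boundary. Fix rational numbers $r$ and $\delta>0$. Let $E\in\mathcal F_t$ be the event that the segment from $\theta(t)$ to $\theta(t)+r\psi(a)$ lies in $\Theta_{2\delta}$. Let $T$ be the first exit from $\Theta_\delta$ after $t$.

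For small $h$, Girsanov's theorem gives a measure $\mathbb Q_h$, equivalent to $\mathbb P$ and equal to it on $\mathcal F_t$, under which $W$ has drift
$$\mathbf 1_E\,\frac rh\,\sigma(\theta(u))^{-1}\psi(\alpha^B(u)),\qquad t\le u\le(t+h)\wedge T.$$
Because $\kappa_{d-1}\equiv0$, this adds no drift to $\alpha^B$. Thus $\sup_{t\le u\le t+h}|\alpha^B(u)-a|\to0$ in $\mathbb Q_h$-probability as $h\to0$.

On $E$, the parameters have drift $(r/h)\psi(\alpha^B(u))$ until $(t+h)\wedge T$, and bounded volatility. Up to that time, their distance from $\theta(t)+r\psi(a)(u-t)/h$ therefore tends uniformly to zero in probability. It follows that $\mathbb Q_h(E,\,T\le t+h)\to0$, and that $\theta(t+h)\to\theta(t)+r\psi(a)$ in probability on $E$. Also, $|S^B(t+h)-s|\le Kh$.

The identity $\alpha^B(t+h)=a^B(t+h,S^B(t+h),\theta(t+h))$ holds $\mathbb Q_h$-almost surely. By continuity of $a^B$, the variable
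$$\mathbf 1_E\,\big|a^B(t,s,\theta(t)+r\psi(a))-a\big|$$
tends to zero in $\mathbb Q_h$-probability. It is $\mathcal F_t$-measurable, so its law does not depend on $h$, and it must be zero. Taking all rational $r,\delta$ and using continuity proves (9).

The two ends of the chord in (9) lie on $\partial\Theta$, where $a^B=a^D$. Now $a=a^D(t,s,\theta)$ holds exactly when
$$F_1(\theta)=\frac s{1-t}-q(a;\theta)\quad\text{and}\quad F_2(\theta)=-q(a;\theta)-(a+C)q_a(a;\theta)=-q_a\Lambda$$
are non-negative and have product zero. Both functions are affine in $\theta$, so both are non-negative on the chord.

If $d\ge2$, then $F_1$ is constant on the chord, because $\psi(a)\cdot\phi(a)=0$. If $d=1$, then $\Lambda$ does not depend on $\theta$. In either case, one of $F_1,F_2$ is zero throughout the chord or positive throughout it. If it is positive, the other function vanishes at both ends, and hence throughout. Therefore $a=a^D(t,s,\theta(t))$. Since $t$ was arbitrary, $\alpha^B=\alpha^D$.

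(ii) Suppose $\alpha^D$ is optimal. By (4) it equals $\alpha^B$. Hence $\lambda(t)=0$ exactly when $\beta(\theta(t))\le S^B(t)/(1-t)$.

Choose $\delta>0$ with $\beta_-<1-\delta$ and $1+\delta<\beta_+$. Choose $t>0$ so small that $|S^B(u)/(1-u)-1|\le\delta$ for all $u\le2t$ on every path. By the support theorem (Stroock & Varadhan 1972), the diffusion started at any interior point lies in any given non-empty open subset of $\Theta$ with positive probability, at any positive time.

So with positive probability, $\beta(\theta(t))<1-\delta$ and $\beta(\theta(2t))>1+\delta$. On this event $\lambda(t)=0<\lambda(2t)$, which is impossible for a non-negative martingale. ∎

## 5 Impact of estimation

Let $\alpha_k$ be the price in the $k$th review interval, and let $\bar\theta_k\in\Theta$ be the average of $\theta$ over that interval. Demand in the interval is $\Delta\,q_0(\alpha_k)y_k$, where
$$y_k=\phi(\alpha_k)\cdot\bar\theta_k.$$
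Every review policy is therefore a function of the past values $y_k$. Conversely, the stock counts reveal $y_k$ if $\alpha_k<\bar a$ and stock remains at the end of the interval.

### 5.1 A lower bound for all policies

**Result 4.** *If $\kappa_m\not\equiv0$ for some $0\le m<d$, then $L_N\ge cN^{-(m+1)/(2m+1)}$ for all large $N$.*

*Proof.* Choose $\delta>0$ such that the set
$$\{(t,\omega):t\le1-2\delta,\ \theta(t)\in\Theta_{2\delta},\ |\kappa_m(t)|\ge2\delta\}$$
has measure $2\zeta>0$. Constants in this proof may depend on $\delta$. Fix an $N$-review policy $\alpha$.

*Step 1: reduction to price errors.* If $S^\alpha(1-\delta)>0$, then $\tilde\alpha=\alpha$ on $[0,1-\delta]$. Otherwise, (7) gives $\int_0^1|\tilde\alpha-\alpha^B|\,\mathrm dt\ge c$. Since prices are bounded, in both cases
$$\int_0^{1-\delta}(\alpha-\alpha^B)^2\mathrm dt\le K\int_0^1(\tilde\alpha-\alpha^B)^2\mathrm dt.\tag{10}$$
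By (4), it suffices to bound the expectation of the left side from below.

*Step 2: good blocks.* Put $n=\lceil\Delta^{-m/(2m+1)}\rceil$, $w=n\Delta$ and $T_i=iw$. Then
$$w^{2m+1}\asymp\Delta^{m+1},\qquad w^2/\Delta\to0.\tag{11}$$
Consider the blocks $[T_i,T_{i+1}]\subset[0,1-\delta]$, and let $g_i=w^{-1}\mathbb E_{T_i}\int_{T_i}^{T_{i+1}}\gamma\,\mathrm du$.

The step process with values $g_i$ is the $L^2(\mathrm dt\times\mathbb P)$ projection of $\gamma$ onto the adapted step processes on this grid. Its $L^2$ distance from $\gamma$ tends to zero. Indeed, this is clear for bounded continuous adapted processes, and these are dense.

Fix $\eta\in(0,1)$, to be chosen below. Call block $i$ *good* if
$$\theta(T_i)\in\Theta_\delta,\qquad\big|g_i\cdot\sigma(\theta(T_i))^{-1}\psi_m(\alpha^B(T_i))\big|\ge\delta,\qquad\mathbb E_{T_i}\int_{T_i}^{T_{i+1}}|\gamma-g_i|^2\mathrm du\le\eta^3w.$$
This event is in $\mathcal F_{T_i}$ and does not involve $\alpha$. The convergence just noted, continuity of paths and Markov's inequality give $w\sum_i\mathbb P(i\text{ is good})\ge\zeta$ for large $N$.

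We claim that, for small $\eta$ and large $N$, every good block satisfies
$$\mathbb E_{T_i}\int_{T_i}^{T_{i+1}}(\alpha-\alpha^B)^2\mathrm du>\eta^3w^2.\tag{12}$$
Summing (12) bounds the expectation of the left side of (10) below by $\zeta\eta^3w$, which proves the result.

*Step 3: what accurate pricing would imply.* Condition on a history up to $T_i$ for which the block is good and (12) fails. Shift the time origin to $T_i$, and write
$$\vartheta=\theta(0),\quad\sigma_0=\sigma(\vartheta),\quad a=\alpha^B(0),\quad g=g_i,\quad\psi=\psi_m(a).$$
Let $\bar\alpha$ be the average of the block's prices $\alpha_0,\dots,\alpha_{n-1}$. For a path $h$ on $[0,w]$, define
$$\Xi(h)=\frac1w\int_0^wg\cdot\sigma_0^{-1}h(u)\,\mathrm du.$$

We have
$$\alpha^B(u)-a-g\cdot\sigma_0^{-1}(\theta(u)-\vartheta)=\int_0^u\mu\,\mathrm dv+\int_0^u(\gamma-g)\cdot\mathrm dW+\int_0^ug\cdot(I-\sigma_0^{-1}\sigma(\theta))\,\mathrm dW.$$
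For $u\le w$, the right side has mean square at most $K(\eta^3w+w^2)$. Since (12) fails, it follows that
$$\mathbb E\big(\bar\alpha-a-\Xi(\theta-\vartheta)\big)^2\le K(\eta^3w+w^2),\qquad\mathbb E\sum_k(\alpha_k-a)^2\le\frac{Mw^2}{4\Delta},$$
where $K$ and $M$ do not depend on $\eta$. By Markov's inequality, the event
$$\mathcal E=\Big\{\sum_k(\alpha_k-a)^2\le\frac{Mw^2}\Delta,\quad|\bar\alpha-a-\Xi(\theta-\vartheta)|\le\eta\sqrt w\Big\}$$
has probability at least $3/4-K(\eta+w/\eta^2)$.

This event is determined by $(\bar\theta_0,\dots,\bar\theta_{n-1})$. By Result 6 in the appendix, replacing $\theta$ by $\vartheta+\sigma_0W$ changes its probability by at most $Kw/\sqrt\Delta$, which tends to zero. Here the policy is extended in any measurable way to records that cannot occur in the original model. To obtain a contradiction, it remains to show that $\mathbb P(\mathcal E)\le K\eta$ in this Gaussian model.

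*Step 4: a movement of demand that sales do not reveal.* If $m=0$, then $n=1$ and $\bar\alpha$ is fixed. The variable $\Xi(\sigma_0W)$ is Gaussian with variance $|g|^2w/3\ge cw$, so $\mathbb P(\mathcal E)\le K\eta$.

Let $m\ge1$, and condition on the whole record $y_0,\dots,y_{n-1}$, which determines the prices. Each price depends only on earlier observations. By induction on $k$, the conditional law of the path is the Gaussian law we would obtain if these prices had been fixed in advance. Gaussian conditioning is orthogonal projection, so the conditional variance of $\Xi(\sigma_0W)$ is at least
$$\Xi(h)^2\Big/\int_0^w|\sigma_0^{-1}\dot h|^2\mathrm du\tag{13}$$
for every non-zero Lipschitz path $h$ with $h(0)=0$ whose interval averages satisfy $\phi(\alpha_k)\cdot\bar h_k=0$ for all $k$.

Suppose the record satisfies the first inequality in $\mathcal E$. For $u=(k+v)\Delta$ with $v\in[0,1]$, take
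$$h(u)=\frac uw\,\psi-6v(1-v)\,e_k\frac{\phi(\alpha_k)}{|\phi(\alpha_k)|^2},\qquad e_k=\frac{k+1/2}n\,\psi\cdot\phi(\alpha_k).$$
The second term vanishes at the review times and cancels the contribution of the first term to each observation. By (8),
$$\sum_ke_k^2\le K\sum_k|\alpha_k-a|^{2m}\le K\Big(\sum_k(\alpha_k-a)^2\Big)^m\le K\Big(\frac{w^2}\Delta\Big)^m.$$
Hence (11) gives, for large $N$,
$$\int_0^w|\sigma_0^{-1}\dot h|^2\mathrm du\le K\Big(\frac1w+\frac1\Delta\sum_ke_k^2\Big)\le\frac Kw,\qquad|\Xi(h)|\ge\frac\delta2-K\max_k|e_k|\ge\frac\delta4.$$
By (13), the conditional variance is at least $cw$. The second inequality in $\mathcal E$ therefore has conditional probability at most $K\eta$. Choosing $\eta$ small and then $N$ large gives the contradiction, and proves (12). ∎

### 5.2 A policy that attains the bound

Set
$$n=\lceil\Delta^{-(d-1)/(2d-1)}\rceil,\qquad w=n\Delta,\qquad\varepsilon=\Delta^{1/(4d-2)},\qquad T_i=iw.$$
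Start with $\hat\theta_0=\theta(0)$. At time $T_i$, if stock remains, compute $b_i=a^B(T_i,S^\alpha(T_i),\hat\theta_i)$. Post the prices $b_i-j\varepsilon$, for $j=0,\dots,d-1$, in the first $d$ intervals of the block. Post $b_i$ in the others.

If stock remains at $T_{i+1}$, solve the equations $\phi(b_i-j\varepsilon)\cdot\theta=y_{in+j}$ for $\theta$, and let $\hat\theta_{i+1}$ be the projection of the solution onto $\Theta$.

For large $N$ we have $n\ge d$. All these prices then lie in $[0,\bar a)$, because $0<\min_\theta p(0,\theta)\le b_i<\bar a$. For $d=1$, the policy is the optimal pricing function combined with the estimator of Riseth (2017).

**Result 5.** *This policy loses at most $KN^{-d/(2d-1)}$ in expectation.*

*Proof.* The $j$th finite difference of $\phi(b),\phi(b-\varepsilon),\dots$, divided by $(-\varepsilon)^j$, converges uniformly to $\phi^{(j)}(b)$. By (A2), the matrix with rows $\phi(b_i-j\varepsilon)$ thus has an inverse of norm at most $K\varepsilon^{1-d}$.

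For $j<d$, the difference $\bar\theta_{in+j}-\theta(T_i)$ has mean square at most $K\Delta$. Allowing for the movement of $\theta$ over one block, we obtain
$$\mathbb E\big[\mathbf 1_{\{S^\alpha(T_i)>0\}}|\hat\theta_i-\theta(T_i)|^2\big]\le K(\Delta\varepsilon^{2-2d}+w)\le Kw.\tag{14}$$

Let $\alpha^i$ follow our policy until $T_i$ and then continue optimally, with shadow price $\lambda^i$ and stock $S^i$. Suppose $T_{i+1}\le1-w$. Apply (4) from $T_i$, and then (3) from $T_{i+1}$, to obtain
$$\mathbb E[P(\alpha^i)-P(\alpha^{i+1})]\le K\,\mathbb E\Big[\int_{T_i}^{T_{i+1}}(\tilde\alpha-\alpha^i)^2\mathrm du+\frac{(S^\alpha(T_{i+1})-S^i(T_{i+1}))^2}w\Big].$$
By the Cauchy–Schwarz inequality, the second term is at most a constant times the first. Both vanish if $S^\alpha(T_i)=0$.

If our stock runs out at a time $\rho$ inside the block, then $S^i(\rho)^2\le Kw\int_{T_i}^\rho(\alpha-\alpha^i)^2\mathrm du$. By (5),
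$$\int_\rho^{T_{i+1}}(\bar a-\alpha^i)^2\mathrm du\le\frac{KS^i(\rho)^2}w\le K\int_{T_i}^\rho(\alpha-\alpha^i)^2\mathrm du.$$
On $\{S^\alpha(T_i)>0\}$ we may therefore replace $\tilde\alpha$ by $\alpha$, at the cost of a constant factor. On this event, Result 2(iii) gives
$$|\alpha(u)-\alpha^i(u)|\le K|\hat\theta_i-\theta(T_i)|+|\alpha^i(u)-\alpha^i(T_i)|+d\varepsilon\,\mathbf 1_{\{u<T_i+d\Delta\}}.$$
By (14) and Result 2(iv),
$$\mathbb E[P(\alpha^i)-P(\alpha^{i+1})]\le K(w^2+\Delta\varepsilon^2)\le Kw^2.$$
There are at most $1/w$ such blocks. The remaining time is less than $2w$ and costs at most $Kw$. The total loss is therefore at most $Kw$. ∎

Results 3 and 4, with $m=d-1$, together with Result 5 prove case (a) of Result 1.

**Remark 1.** The policy changes its price only $O(1/w)$ times and loses $O(w)$. If probes could be arbitrarily brief, $N$ price changes would therefore give loss $O(1/N)$. The lower bound measures the cost of having to hold each price for a full review period.

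## 6 The cases where the heuristic is optimal

If $\alpha^D$ is optimal, Result 3(ii) leaves only $\beta_+\le1$ or $\beta_-\ge1$. These are exclusive by (2). In each case we first run a policy as though sales could continue after the stock is gone, and then account for stock-outs. The two runs agree until the stock runs out. We write $\|\cdot\|_r$ for the $L^r(\mathbb P)$ norm.

### 6.1 Ample stock

Let $\beta_+\le1$. Then $\lambda\equiv0$ is the shadow price, and $\alpha^B=\alpha^D=p(0,\theta)$. For $d=1$ this price is constant, so $L_N=0$.

Let $d\ge2$. Moving $\theta$ along $\psi_1(a)$ leaves $q(a;\theta)$ fixed and changes $q_a(a;\theta)$ at the rate $q_0(a)$. Differentiating $\Lambda(p(0,\theta);\theta)=0$ gives
$$\kappa_1=\frac{q\,q_0}{q_a^2\Lambda_a}\ne0.$$
Result 4 yields $L_N\ge cN^{-2/3}$.

For the upper bound we use the method of Kiefer & Wolfowitz (1952). Take blocks $[T_i,T_{i+1}]$ of $n=\lceil\Delta^{-1/3}\rceil$ reviews, and put $\varepsilon=\Delta^{1/6}$ and $b_0=\alpha^B(0)$. In block $i$, post $b_i+\varepsilon$, then $b_i-\varepsilon$, and then $b_i$ for the remaining intervals.

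Let $\pi=(a+C)q$, and let $D_i$ be the central difference quotient of the two observed values of $\pi$. Then
$$\|D_i-\pi_a(b_i;\theta(T_i))\|_4\le K(\varepsilon^2+\sqrt\Delta/\varepsilon)\le K\Delta^{1/3}.$$
Let $b_{i+1}$ be the projection of $b_i+\nu D_i$ onto the compact interval $p(0,\Theta)\subset(0,\bar a)$, where $\nu>0$ is a small constant.

Since $\pi_a=q_a\Lambda$, we have $\pi_a(b;\theta)=-k(b,\theta)(b-p(0,\theta))$ with $c\le k\le K$. It follows that
$$\|b_{i+1}-\alpha^B(T_{i+1})\|_4\le(1-c\nu)\|b_i-\alpha^B(T_i)\|_4+K\Delta^{1/3}.$$
Hence $\|b_i-\alpha^B(T_i)\|_4\le K\Delta^{1/3}$ for all $i$. The variable $Q=\int_0^1(\alpha-\alpha^B)^2\mathrm dt$ therefore satisfies
$$\|Q\|_2\le K(\Delta^{2/3}+\varepsilon^2/n)\le K\Delta^{2/3}.$$

Without stock-outs the loss is at most $K\,\mathbb EQ$, by (1). Let $V=1-\int_0^1\beta(\theta)\,\mathrm dt$ be the stock left by the optimal policy. Our unmet demand is at most $(K\sqrt Q-V)^+\le K^2Q/(4V)$.

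By (2), $V\ge c\min(1,T)$, where $T$ is the exit time from a small ball about $\theta(0)$. The Burkholder–Davis–Gundy inequality gives $\mathbb P(T\le u)\le Ku^3$, so $\|1/V\|_2<\infty$. Stock-outs thus cost at most $K\|Q\|_2$ in expectation. This proves case (b).

### 6.2 Scarce stock

Let $\beta_-\ge1$, and suppose $\alpha^D$ is optimal. It sells at the constant rate one, so $\alpha^B=f(\theta)$, where $q(f(\theta);\theta)=1$. Differentiation gives $\kappa_0=-q_0/q_a\ne0$, and Result 4 yields $L_N\ge c/N$.

For the upper bound, put $\nu=1/\max|q_a|$, $\alpha_0=f(\theta(0))$, and
$$\alpha_{k+1}=\alpha_k+\nu\,(q(\alpha_k;\bar\theta_k)-1).$$
Here $q(\alpha_k;\bar\theta_k)$ is the observed sales rate. Each update moves the price towards $f(\bar\theta_k)$ by a fraction between $c$ and $1$ of the distance. The price thus stays in $A$, and
$$\|\alpha_{k+1}-\alpha^B((k+1)\Delta)\|_2\le(1-c)\|\alpha_k-\alpha^B(k\Delta)\|_2+K\sqrt\Delta.$$
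It follows that $\mathbb E\int_0^1(\alpha-\alpha^B)^2\mathrm dt\le K\Delta$.

Summing the updates shows that cumulative demand at time $k\Delta$ is $k\Delta+\Delta(\alpha_k-\alpha_0)/\nu$. So the stock lasts until time $1-K\Delta$, and at most $K\Delta$ is left over. By (4), the loss is at most $K\Delta$. This proves case (c) and completes the proof of Result 1.

## 7 Conclusion

Under (A1)–(A3), we have found the exact order of the profit lost by pricing from equally spaced stock counts. With ample stock, the level and slope of demand suffice. When the deterministic heuristic is not optimal, the best possible loss is of order $N^{-d/(2d-1)}$, however accurately the HJB equation is solved. For one bounded parameter, the estimator of Riseth (2017) already attains this order. For several parameters, short and infrequent bursts of small price changes attain it.

Two questions remain. The first is the size of the constants, which our proof does not make explicit. They may be very small at low volatility, so our result is consistent with the good numerical performance of the heuristic. The second is whether the dichotomy in Result 3 holds for unbounded parameter processes, since our proof uses a boundary on which the volatility vanishes.

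## Appendix: Gaussian approximation

The observations contain no added noise, so closeness of paths is not enough for Step 3 of the lower bound. We need closeness in total variation.

**Result 6.** *Let $\vartheta\in\Theta_\delta$ and $w=n\Delta\le1$. The laws of $(\bar\theta_0,\dots,\bar\theta_{n-1})$ under the diffusion started at $\vartheta$ and under $\vartheta+\sigma(\vartheta)W$ differ by at most $Kw/\sqrt\Delta$ in total variation. The constant $K$ may depend on $\delta$.*

*Proof.* We first treat one interval by Malliavin integration by parts, a standard method; see, for example, Bally & Caramellino (2014).

Start the diffusion at $z\in\Theta_{\delta/2}$, and put $X(u)=\Delta^{-1/2}\sigma(z)^{-1}(\theta(\Delta u)-z)$ for $u\in[0,1]$. For a Brownian motion $B$,
$$\mathrm dX=\varsigma(X)\,\mathrm dB,\qquad\varsigma(y)=\sigma(z)^{-1}\sigma\big(z+\sqrt\Delta\,\sigma(z)y\big).$$
Here $\varsigma(0)=I$, and every derivative of $\varsigma$ is $O(\sqrt\Delta)$, uniformly in $z$.

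For smooth coefficients with bounded derivatives, the solution and its Malliavin derivatives have finite moments of all orders, controlled by the bounds on the coefficients (Nualart 2006, Section 2.2.2). By the chain rule, $\varsigma(X(u))-I$ and its first two Malliavin derivatives are $O(\sqrt\Delta)$ in $L^2$. The same then holds for $X(u)-B(u)=\int_0^u(\varsigma(X)-I)\,\mathrm dB$.

The vector
$$\xi=\Big(B(1),\ \sqrt{12}\Big(\int_0^1B\,\mathrm du-\tfrac12B(1)\Big)\Big)$$
is standard normal in $\mathbb R^{2d}$. Write the same functional of $X$ as $\xi+R$. Let $\partial_j$ be the Malliavin derivative in the direction corresponding to $\xi_j$, and let $J=(\partial_jR_i)$. Then $R$, $J$ and $\partial J$ are $O(\sqrt\Delta)$ in $L^2$.

Let $\chi\in[0,1]$ be a smooth function of $J$ that equals one for $|J|\le1/4$ and zero for $|J|\ge1/2$. Then $\mathbb E(1-\chi)\le K\Delta$. For $v\in[0,1]$, put $U=\chi(I+vJ)^{-1}R$. For any smooth compactly supported $F$ with $|F|\le1$, integration by parts gives
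$$\frac{\mathrm d}{\mathrm dv}\mathbb E[\chi F(\xi+vR)]=\mathbb E\sum_jU_j\,\partial_j[F(\xi+vR)]=\mathbb E\Big[F(\xi+vR)\sum_j(\xi_jU_j-\partial_jU_j)\Big].$$
The absolute value of the last expression is at most
$$K\,\mathbb E\big(|\xi||R|+|J|+|R||\partial J|\big)\le K\sqrt\Delta.$$
Hence the laws of $\xi+R$ and $\xi$ differ by at most $K\sqrt\Delta$ in total variation. Equivalently, the joint law of the endpoint and average over one interval is within $K\sqrt\Delta$ of that for $z+\sigma(z)W$.

Now compare three Markov chains of interval endpoints and averages, all started at $\vartheta$. The first comes from the diffusion. From a current endpoint $z$, the second takes a Brownian step with volatility $\sigma(z)$ if $z\in\Theta_{\delta/2}$, and with volatility $\sigma(\vartheta)$ otherwise. The third always uses $\sigma(\vartheta)$.

The diffusion leaves $\Theta_{\delta/2}$ by time $w$ with probability at most $Kw$. Coupling step by step, the first two chains differ by at most $Kn\sqrt\Delta+Kw\le Kw/\sqrt\Delta$.

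From the same point $z$, the last two chains take Gaussian steps with equal means. After rescaling by $\sqrt\Delta$, their covariances are uniformly non-degenerate and differ by at most $K|z-\vartheta|$. The relative entropy of the steps is therefore at most $K|z-\vartheta|^2$. By the chain rule, the relative entropy of the third chain with respect to the second is at most $Knw=Kw^2/\Delta$. Pinsker's inequality completes the proof. ∎
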